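\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\proj}[2]{\operatorname{proj}_{#1}^{#2}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Range}{Range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A short proof of the action constrained least change formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block quasi-Newton updates come from one problem: find the symmetric matrix that has a prescribed action on a subspace and is nearest to a given estimate in a weighted Frobenius norm. Its closed form solution is the central result of Gower and Gondzio's paper on action constrained methods. We prove this result, for every block size and every positive definite weight, by one cyclic permutation inside a trace. The proof has no multipliers, no change of variables and no matrix factorization, and it uses no auxiliary theorem. We also shorten the proof of the main application, the quadratic termination of the preconditioned Newton-CG method.
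\end{abstract}

\section{Introduction}

\subsection{Motivation}

An iterative solver multiplies the system matrix by several vectors before it stops. Gower and Gondzio~\cite{GG} reuse these products to improve an estimate of the matrix, or of its inverse, which then preconditions the next system. Their \emph{quasi-Newton action constrained} (quNac) updates make the smallest symmetric correction that reproduces the products.

The formula for this correction fits on a line. Its derivations take much longer, because they solve for auxiliary unknowns, or pass to special coordinates and back. The purpose of this note is to show that neither is needed. In the original coordinates, the weight in the formula cancels the weight in the norm, and optimality can be read off from what is left.

\subsection{Background}

Let $S^n$ denote the real symmetric $n\times n$ matrices. The data are a \emph{sampling matrix} $\cS\in\R^{n\times q}$ of rank $q$, a positive definite \emph{weighting matrix} $\cW\in S^n$, and an arbitrary $R\in S^n$. The weighted Frobenius norm on $S^n$ and its inner product are
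\[
\norm{A}=\norm{\cW^{-1/2}A\cW^{-1/2}}_F,
\qquad
\langle A,B\rangle=\Tr\left(A\cW^{-1}B\cW^{-1}\right).
\]
The \emph{least change problem} of~\cite[Section 2.1]{GG} is
\begin{equation}\label{eq:problem}
\min_E\ \tfrac12\norm{E}^2
\quad\text{subject to}\quad E\cS=R\cS,\quad E=E^T.
\end{equation}
In applications $R=Q-G$, where $Q\in S^n$ is the target matrix and $G\in S^n$ is its current estimate. The new estimate $G+E$ then agrees with $Q$ on the columns of $\cS$. Neither $Q$ nor $G$ has to be definite or invertible. Following~\cite{GG}, we write
\[
\proj{\cS}{\cW}=\cS(\cS^T\cW\cS)^{-1}\cS^T.
\]

\subsection{Format of the paper}

Section~\ref{sec:prior} describes the earlier proofs. Section~\ref{sec:least} contains the whole of our proof of the main theorem. Section~\ref{sec:compare} compares it with the most direct earlier argument, and Section~\ref{sec:updates} reads off the updates. Section~\ref{sec:pcg} treats quadratic termination.

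\subsection{Prior work and Connections}\label{sec:prior}

For $q=1$, problem~\eqref{eq:problem} goes back to Greenstadt~\cite{Greenstadt} and Goldfarb~\cite{Goldfarb}, whose approach is through Lagrange multipliers. Schnabel~\cite{Schnabel} obtained least change updates for several secant equations at once. Gower and Gondzio handle general $q$ and $\cW$ with two matrix multipliers, which they eliminate in equations (8)--(15) of~\cite{GG}. Hennig~\cite[Theorem 2.3]{Hennig} reaches the same general formula as a Gaussian posterior mean, using symmetric Kronecker products. Gower and Richt\'arik~\cite{GR} later gave a dual formulation and a randomized convergence theory.

There are also geometric treatments of the case $q=1$. Dennis and Mor\'e~\cite{DM} scale the weight away and compare the proposed correction directly with a competitor. Dennis and Schnabel~\cite{DS} obtain the update as a limit of alternating projections. G\"uler, G\"urtuna and Shevchenko~\cite{GGS} pose a coordinate-free least squares problem inside $S^n$, so that symmetry stops being a constraint. We borrow the direct comparison from~\cite{DM} and the setting from~\cite{GGS}.

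For general $q$ and $\cW=I$, problem~\eqref{eq:problem} is known in backward error analysis as a structured mapping problem; see Sun~\cite{Sun} and Adhikari and Alam~\cite[Theorem 3.5]{AA}. The block matrix argument of~\cite{AA}, preceded by a scaling, is the simplest earlier route to the full theorem that we know.

Thus the formula is not ours, and neither is the classical principle that orthogonality certifies a nearest point. Our contribution is the verification of that orthogonality for all $q$ and $\cW$ without any preliminary reduction. We do not know of it in print, although a computation this elementary may have been noticed before.

Termination of conjugate gradients under quasi-Newton preconditioning was studied by Buckley~\cite{Buckley} and Nazareth~\cite{Nazareth}; see also Kolda, O'Leary and Nazareth~\cite{KON}. Counting the dimensions on which an estimate is exact is a known device, used recently by Ji~\cite[Proposition 2.1]{Ji}. In Section~\ref{sec:pcg} we apply it to the subspace defined by the two hypotheses of the Restarting Preconditioner Lemma~\cite[Lemma 4.1]{GG}. We do not use that lemma, or any other result of~\cite{GG}.

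\section{The action constrained update}

\subsection{The least change problem}\label{sec:least}

\begin{theorem}[Least Change]\label{thm:main}
Let $V=I-\proj{\cS}{\cW}\cW$. The unique solution of~\eqref{eq:problem} is
\begin{equation}\label{eq:solution}
\boxed{E_*=R-V^TRV.}
\end{equation}
\end{theorem}

\begin{proof}
The matrix $E_*$ is symmetric and $V\cS=0$, so $E_*$ is feasible. Every feasible matrix has the form $E_*+D$ with $D=D^T$ and $D\cS=0$. Put $K=\cW^{-1}D\cW^{-1}$. Then $\cS^T\cW K=(D\cS)^T\cW^{-1}=0$. Hence $VK=K$ and, transposing, $KV^T=K$. Therefore
\[
\langle E_*,D\rangle=\Tr(E_*K)=\Tr(RK)-\Tr(R\,VKV^T)=0.
\]
It follows that $\norm{E_*+D}^2=\norm{E_*}^2+\norm{D}^2$, which exceeds $\norm{E_*}^2$ unless $D=0$.
\end{proof}

Writing~\eqref{eq:solution} as $(I-V)^TRV+R(I-V)$ gives equation (15) of~\cite{GG}, under the same hypotheses.

\subsection{Comparison with the block matrix argument}\label{sec:compare}

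Reduced to its essentials and adapted to a weight, the argument of~\cite{AA} has five steps.
\begin{enumerate}
\item[(i)] Use $\cW^{1/2}$ to transform $E$, $R$ and $\cS$, so that the norm becomes unweighted.
\item[(ii)] Factorize $\cW^{1/2}\cS$ to obtain orthonormal bases of its range and of the orthogonal complement, and use the orthogonal invariance of the norm.
\item[(iii)] Partition the unknown into four blocks, and solve the constraints for three of them.
\item[(iv)] Split the squared norm as a sum of squares, and set the free block to zero.
\item[(v)] Undo both changes of coordinates, and eliminate the bases and the square root from the answer.
\end{enumerate}
The proof of Theorem~\ref{thm:main} keeps only the sum of squares in (iv). It replaces the other steps with the identities $V\cS=0$ and $VK=K$, each of which is immediate from the definition of $V$.

It also needs less than the arguments through multipliers or least squares. These describe the matrices orthogonal to the constraint set and then solve an equation to find the feasible one. Our proof does neither, and it obtains existence, optimality and uniqueness together. Positive definiteness enters only in its final inequality. All the equalities hold for any invertible symmetric $\cW$ with $\cS^T\cW\cS$ invertible, if $\norm{A}^2$ is read as $\langle A,A\rangle$.

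\subsection{The direct and inverse updates}\label{sec:updates}

The next corollary recovers the update in the form (16) of~\cite{GG}, and shows that the target is needed only through its sampled action.

\begin{corollary}[Update Formula]\label{cor:update}
Let $G,Q\in S^n$. Among the matrices $G_+\in S^n$ with $G_+\cS=Q\cS$, the unique one nearest to $G$ is
\begin{equation}\label{eq:update}
G_+=Q+\left(I-\cW\proj{\cS}{\cW}\right)(G-Q)\left(I-\proj{\cS}{\cW}\cW\right).
\end{equation}
It depends on $Q$ and $\cW$ only through $Q\cS$ and $\cW\cS$, and $G_+-G$ has rank at most $2q$.
\end{corollary}

\begin{proof}
Taking $R=Q-G$ in Theorem~\ref{thm:main} gives~\eqref{eq:update}. Put $B=R\cS$ and $Y=\cW\cS(\cS^T\cW\cS)^{-1}$. Then $V=I-\cS Y^T$, and~\eqref{eq:solution} expands to
\begin{equation}\label{eq:lowrank}
E_*=YB^T+\left(B-Y\cS^TB\right)Y^T.
\end{equation}
Each of the two terms has rank at most $q$.
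\end{proof}

The rank bound stated in~\cite{GG} for a general weight is $3q$.

The theorem also covers a constraint $E\cS=B$ for which no matrix $R$ is given. A symmetric solution can exist only if $\cS^TB$ is symmetric. In that case the right hand side of~\eqref{eq:lowrank} is symmetric and, since $Y^T\cS=I$, it maps $\cS$ to $B$. So it can serve as $R$.

Now write $Z=\proj{\cS}{Q}$ whenever $\cS^TQ\cS$ is invertible, and note that $ZQZ=Z$. If $\cW\cS=Q\cS$, then~\eqref{eq:update} becomes the \emph{direct} quNac update
\[
G_+=QZQ+(I-QZ)G(I-ZQ).
\]
Exchanging the roles of $\cS$ and $Q\cS$ gives the \emph{inverse} quNac update of an estimate $H$ of the inverse,
\begin{equation}\label{eq:inverse}
H_+=Z+(I-ZQ)H(I-QZ).
\end{equation}
Since $ZQ\cS=\cS$, it satisfies $H_+Q\cS=\cS$. Moreover, $H\succ0$ and $\cS^TQ\cS\succ0$ imply $H_+\succ0$. Indeed, both terms of~\eqref{eq:inverse} are then positive semidefinite, and if $y^TZy=0$ then $Zy=0$ and $y^TH_+y=y^THy$.

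\section{The Newton-PCG method on a quadratic}\label{sec:pcg}

Let $\phi(x)=\frac12x^TQx-b^Tx$ with $Q\succeq0$. All computations are in exact arithmetic.

\subsection{Conjugate Gradients}

Given a gradient $g$ and a preconditioner $H\succ0$, the preconditioned conjugate gradient (PCG) method for $Qd=-g$ starts from $r_0=g$, $p_0=-Hg$ and iterates
\[
\alpha_j=\frac{r_j^THr_j}{p_j^TQp_j},\qquad
r_{j+1}=r_j+\alpha_jQp_j,\qquad
p_{j+1}=-Hr_{j+1}+\frac{r_{j+1}^THr_{j+1}}{r_j^THr_j}\,p_j.
\]
Step $j$ is taken only if $p_j^TQp_j>0$. When stopped after $q\ge1$ steps, the method returns $\cS=[p_0,\dots,p_{q-1}]$ and $d=\sum_{j<q}\alpha_jp_j$. Like~\cite{GG}, we take for granted the textbook properties of a single PCG run~\cite{HS}, \cite[Section 5.1]{NW}:
\begin{equation}\label{eq:cg}
\begin{gathered}
\Range(\cS)\subset\operatorname{span}\{(HQ)^jHg: j\ge0\},\\
p_i^TQp_j=0\ \text{ for } i<j<q,\qquad \cS^T(g+Qd)=0.
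\end{gathered}
\end{equation}
The inclusion is immediate from the recurrences. The equalities are usually stated for $Q\succ0$, and they extend to $Q\succeq0$ by applying them to $Q+\epsilon I$ and letting $\epsilon\downarrow0$. In particular $\cS^TQ\cS\succ0$.

The full memory Newton-PCG method of~\cite{GG} runs as follows. Let $x_0$ be the point at which PCG is first called, and let $H_0\succ0$. At iteration $k$, run PCG with $g_k=\nabla\phi(x_k)$ and $H_k$ for some number $q_k\ge1$ of steps, obtaining $\cS_k$ and $d_k$. Set $x_{k+1}=x_k+d_k$, and compute $H_{k+1}\succ0$ from $H_k$ and $\cS_k$ by~\eqref{eq:inverse}.

The implementation in~\cite{GG} also normalizes the columns of $\cS_k$ and performs a line search. Neither affects the iterates here. Normalization leaves $Z$ unchanged. The line search accepts the unit step, which it tries first, because~\eqref{eq:cg} gives $\phi(x_k+d_k)-\phi(x_k)=\frac12g_k^Td_k\le0$.

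\subsection{The quadratic hereditary property}

The following proposition contains~\cite[Corollary 5.1]{GG} and the termination statement that accompanies it.

\begin{proposition}[Quadratic Termination]\label{prop:term}
After iteration $k$,
\[
H_{k+1}Q\cS_i=\cS_i\quad\text{for } i\le k,
\qquad\text{and}\qquad q_0+\dots+q_k\le n.
\]
If $\phi$ has a minimizer, the method reaches one within a total of $n$ PCG steps.
\end{proposition}

\begin{proof}
Consider the subspaces
\[
\cL_k=\{v\in\R^n: H_kQv=v,\ g_k^Tv=0\}.
\]
For $v\in\cL_k$ and $j\ge0$, transposition gives
\begin{equation}\label{eq:key}
v^TQ(H_kQ)^jH_kg_k=g_k^T(H_kQ)^{j+1}v=g_k^Tv=0.
\end{equation}
So $\cS_k^TQv=0$ by~\eqref{eq:cg}. Hence $ZQv=0$ in~\eqref{eq:inverse}, which yields $H_{k+1}Qv=v$. Also $g_{k+1}^Tv=g_k^Tv+d_k^TQv=0$. Thus $\cL_k\subset\cL_{k+1}$.

The columns of $\cS_k$ lie in $\cL_{k+1}$ as well, because $H_{k+1}Q\cS_k=\cS_k$ and $\cS_k^Tg_{k+1}=0$. Since $\cS_k^TQ$ vanishes on $\cL_k$ and $\cS_k^TQ\cS_k\succ0$, these columns are independent modulo $\cL_k$. Therefore
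\[
\cL_{k+1}\supset\cL_k\oplus\Range(\cS_k),\qquad \dim\cL_{k+1}\ge\dim\cL_k+q_k,
\]
which proves both displayed claims.

Finally, suppose that $\phi$ has a minimizer, so that $g_k\in\Range(Q)$. If $g_k\ne0$, the first direction $p_0=-H_kg_k$ satisfies $g_k^Tp_0<0$. Hence $Qp_0\neq0$ and $p_0^TQp_0>0$, so another PCG step can be taken. As there can be at most $n$ steps, the gradient must vanish by then.
\end{proof}

If $\phi$ has no minimizer, a call may find $Qp_0=0$ and take no step. The safeguard in~\cite{GG} then moves along $p_0$, which changes neither the gradient nor the preconditioner, so the hereditary property persists.

Identity~\eqref{eq:key} takes the place of the induction over inner iterations in~\cite[Lemma 4.1]{GG}. The nesting of the subspaces $\cL_k$ takes the place of the two further inductions in~\cite[Proposition 2.1 and Corollary 5.1]{GG}.

\section{Conclusion}

The least change formula follows from two properties of the matrix $V$. It annihilates $\cS$, which makes $R-V^TRV$ feasible. It fixes $\cW^{-1}D\cW^{-1}$ for every feasible direction $D$, which makes $R-V^TRV$ optimal. The general weighted block case therefore takes no more work than a single unweighted secant equation. Quadratic termination follows because each PCG step adds a dimension to a subspace on which the preconditioner is exact and to which the gradient is orthogonal.

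\begin{thebibliography}{99}

\bibitem{AA}
{\sc B. Adhikari and R. Alam}, {\em Structured mapping problems for linearly structured matrices}, arXiv:1309.2522, 2013.

\bibitem{Buckley}
{\sc A. G. Buckley}, {\em Extending the relationship between the conjugate gradient and BFGS algorithms}, Mathematical Programming, 15 (1978), pp.~343--348.

\bibitem{DM}
{\sc J. E. Dennis, Jr. and J. J. Mor\'e}, {\em Quasi-Newton methods, motivation and theory}, SIAM Review, 19 (1977), pp.~46--89.

\bibitem{DS}
{\sc J. E. Dennis, Jr. and R. B. Schnabel}, {\em Least change secant updates for quasi-Newton methods}, SIAM Review, 21 (1979), pp.~443--459.

\bibitem{Goldfarb}
{\sc D. Goldfarb}, {\em A family of variable-metric methods derived by variational means}, Mathematics of Computation, 24 (1970), pp.~23--26.

\bibitem{GG}
{\sc R. M. Gower and J. Gondzio}, {\em Action constrained quasi-Newton methods}, arXiv:1412.8045, 2014.

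\bibitem{GR}
{\sc R. M. Gower and P. Richt\'arik}, {\em Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms}, arXiv:1602.01768, 2016.

\bibitem{Greenstadt}
{\sc J. Greenstadt}, {\em Variations on variable-metric methods}, Mathematics of Computation, 24 (1970), pp.~1--22.

\bibitem{GGS}
{\sc O. G\"uler, F. G\"urtuna, and O. Shevchenko}, {\em Duality in quasi-Newton methods and new variational characterizations of the DFP and BFGS updates}, Optimization Online, September 2007.

\bibitem{Hennig}
{\sc P. Hennig}, {\em Probabilistic interpretation of linear solvers}, arXiv:1402.2058, 2014.

\bibitem{HS}
{\sc M. R. Hestenes and E. Stiefel}, {\em Methods of conjugate gradients for solving linear systems}, Journal of Research of the National Bureau of Standards, 49 (1952), pp.~409--436.

\bibitem{Ji}
{\sc Z.-Y. Ji}, {\em Improving quasi-Newton methods via image and projection operators}, arXiv:2508.10211, 2025.

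\bibitem{KON}
{\sc T. G. Kolda, D. P. O'Leary, and L. Nazareth}, {\em BFGS with update skipping and varying memory}, SIAM Journal on Optimization, 8 (1998), pp.~1060--1083.

\bibitem{Nazareth}
{\sc L. Nazareth}, {\em A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms}, SIAM Journal on Numerical Analysis, 16 (1979), pp.~794--800.

\bibitem{NW}
{\sc J. Nocedal and S. J. Wright}, {\em Numerical Optimization}, Springer, 1999.

\bibitem{Schnabel}
{\sc R. B. Schnabel}, {\em Quasi-Newton methods using multiple secant equations}, Tech. Report CU-CS-247-83, University of Colorado, Boulder, 1983.

\bibitem{Sun}
{\sc J.-G. Sun}, {\em Backward perturbation analysis of certain characteristic subspaces}, Numerische Mathematik, 65 (1993), pp.~357--382.

\end{thebibliography}

\end{document}
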